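# On Overshoot in Distributed Control of Continuum Swarms: An Obstruction at Every Controller Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emerick, Chhatoi and Bamieh model distributed controllers of a continuum swarm as differential operators. They find obstructions at order zero, and at order one they obtain the Wasserstein estimate $W_2(\rho_t,\mu)\le Ce^{-\lambda t}W_2(\rho_0,\mu)$. Centralized control achieves $C=1$, and we ask whether distributed control can. On an interval it can: every smooth positive target admits a position-dependent order-1 controller with $C=1$. On every convex body of dimension at least two, we construct a smooth positive target, of high contrast, for which it cannot. Three initial densities rule out $C=1$ for every static controller of finite order or sufficiently short sensing range, even one designed for this target, provided its flux is continuous at time zero. The same holds for smooth dynamic controllers started at rest. Finally, in every dimension, a smooth static controller of finite order which stabilizes all targets overshoots on targets arbitrarily close to uniform.

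**Index Terms.** Distributed control, multi-agent systems, optimal transport, overshoot, performance limitations.

## I. Introduction

A large swarm can be described by a density, and its progress toward a target density can be measured in the Wasserstein distance $W_2$. A planner who sees the whole swarm can send each agent toward its optimally assigned destination. The distance then decreases exponentially from the first instant. An agent who sees only its surroundings does not know this destination. The question of this paper is whether the swarm as a whole can still make immediate progress.

Emerick, Chhatoi and Bamieh [1] formalize local information by requiring the controller to be a differential operator, and ask which order each behavior requires. Their negative results concern order zero. At order one, they show that the error-gradient controller of [2] satisfies

$$W_2(\rho_t,\mu)\le Ce^{-\lambda t}W_2(\rho_0,\mu) \tag{1}$$

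with $C=\sqrt{b/a}$, where $a$ and $b$ bound the densities below and above. They propose higher order and dynamic feedback as the next architectures to study. One might hope that these would remove the overshoot constant $C$.

The closest work on the case $C=1$ is by Bolley, Gentil and Guillin [3]. For linear Fokker–Planck equations, they relate it to a functional inequality and give sufficient conditions beyond uniform convexity of the potential. They also record, crediting B. Han, that the Wasserstein dissipation of such an equation can be negative. Contraction between arbitrary pairs of diffusions is studied in [4], [5]. These works analyze prescribed diffusion equations. They leave open whether some other local equation, nonlinear or of higher order, achieves $C=1$ for the same target.

Our contributions are: 1) a controller with $C=1$ for each target on an interval; 2) in dimension at least two, a single target which defeats controllers of all orders simultaneously; and 3) an obstruction near the uniform density for controllers that must serve all targets. The second is the main result. It uses an indistinguishability argument, a method familiar from distributed computing [6], [7]. Since controller gains are unrestricted, the argument needs an exact cancellation among optimal transport maps, and constructing one is most of the work. Our results exclude $C=1$, but they do not bound $C-1$ below uniformly over controllers.

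Section II states the problem, Section III treats the interval, Section IV presents the limitations, and Section V concludes. Complete proofs are in the appendix.

## II. Problem Formulation and Description of Model

### A. Problem Formulation

Let $\Omega\subset\mathbb R^n$ be compact and convex with nonempty interior. Let $\mathcal P_+$ be the set of smooth, strictly positive probability densities on $\Omega$. The swarm obeys $\partial_t\rho_t=-\nabla\cdot J_t$, where the flux $J_t=\rho_tv_t$ does not cross the boundary. A *solution* is a curve of probability densities such that

$$\int f(\rho_t-\rho_0)=\int_0^t\!\!\int\nabla f\cdot J_s\,dx\,ds\quad\text{for all Lipschitz }f, \tag{2}$$

and such that $s\mapsto J_s\in L^1$ is continuous at $s=0$. A *fixed point* is a constant solution.

**Problem 1 (Regulation Without Overshoot).** Given $\mu\in\mathcal P_+$, find a distributed controller which has $\mu$ as a fixed point and satisfies (1) with $C=1$ and some $\lambda>0$.

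We credit a controller with a stability property only if it has solutions from the initial densities under consideration. In our negative results these densities equal $\mu$ near $\partial\Omega$, so boundary compatibility conditions play no role.

### B. Classes of Controllers

**Definition 2.** Fix a target $\mu$.

- A *static controller of range $r$* is any map $\rho\mapsto J[\rho]\in L^1(\Omega;\mathbb R^n)$ such that $J[\rho](x)$ depends only on $x$ and on the restriction of $\rho$ to $B(x,r)$. It may depend on $\mu$ in any way.
- A *smooth static controller* has velocity $k(x,\mathcal J_m\rho(x),\mathcal J_m\mu(x))$, with $k$ smooth and $m$ finite. Here $\mathcal J_m$ lists the derivatives up to order $m$. Such a controller has range $r$ for every $r>0$.
- A *smooth dynamic controller* also depends on a finite jet of a state $\chi_t:\Omega\to\mathbb R^d$. The derivative $\partial_t\chi_t$ is a smooth function of $x$ and finite jets of $\rho_t,\mu,\chi_t$. The controller is *started at rest* if $\chi_0=\chi_*$, where $(\mu,\chi_*)$ is a given smooth fixed point.

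The last two classes follow the models in [1]. For them, we take solutions to be smooth on $[0,t_0]\times\Omega$ for some $t_0>0$.

### C. Rate of Change of the Distance

Let $T=\mathrm{id}+\nabla\phi$ be the optimal map from $\rho\in\mathcal P_+$ to $\mu$. Kantorovich duality (Lemma A1) gives, for every probability density $\sigma$,

$$\tfrac12W_2^2(\sigma,\mu)\ge\tfrac12W_2^2(\rho,\mu)-\int\phi\,(\sigma-\rho). \tag{3}$$

By (2), the distance can therefore decrease at a positive initial rate only if $\int J[\rho]\cdot\nabla\phi>0$. In other words, a locally computed flux must correlate with the globally determined optimal displacement.

## III. Example: A Controller Without Overshoot on an Interval

**Theorem 3.** Let $\Omega=[0,1]$, and fix $0<a\le b$, $L\ge0$ and $\lambda>0$. Put

$$\Pi(u)=u-1+\log u,\qquad A=\frac{2b(a+b)L^2}{a^5},\qquad\beta(x)=(A+2\lambda)\,xe^{Lx/a}.$$

Let $\mu\in\mathcal P_+$ satisfy $a\le\mu\le b$ and $|\mu'|\le L$. Under the order-1 controller

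$$v=-\frac1\rho\Big(\partial_x\Pi(\rho/\mu)+\beta(x)(\rho-\mu)\Big), \tag{4}$$

every positive classical solution satisfies (1) with $C=1$. It also stays between positive constants independent of time.

*Sketch of Proof.* The diffusion term can increase $W_2^2$, but only at a bounded relative rate. After an integration by parts, the drift decreases it at a rate governed by $\beta'$, which we have made large. See Appendix B. ∎

The exponential weight is borrowed from Lyapunov methods for one-dimensional hyperbolic systems [8]. The logarithm keeps the density away from zero.

## IV. Fundamental Limitations of Controllers of Any Order

### A. Indistinguishable Initial Conditions

On an interval, the leftmost error reveals the direction of transport: an excess must move right, and a deficit must be filled from the right. A closed loop has no leftmost point. In dimension two, such a loop can be built into the target.

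**Theorem 4.** Let $n\ge2$ and $\eta>0$. There exist $\mu\in\mathcal P_+$, three densities $\rho^1,\rho^2,\rho^3\in\mathcal P_+\setminus\{\mu\}$, finitely many disjoint balls $B(c_j,4r_0)\subset\Omega$, and sets $I_j\subset\{1,2,3\}$ with the following properties.

1. We have $\rho^i=\mu+\sum_{j:\,i\in I_j}e_j$, where $e_j\in C_c^\infty(B(c_j,r_0))$ and $|e_j|\le\eta\mu$.
2. The optimal maps $\mathrm{id}+\nabla\phi^i$ from $\rho^i$ to $\mu$ satisfy

$$\sum_{i\in I_j}\nabla\phi^i=0\quad\text{on }B(c_j,2r_0),\ \text{for every }j. \tag{5}$$

An agent who sees the error $e_j$ learns only that the scenario $i$ lies in $I_j$. By (5), its optimal displacement averages to zero over those scenarios.

*Sketch of Proof.* The target is concentrated on small boxes along a hexagon. Weak sources and sinks drive three flows along this loop. Each source or sink is carried forward in one scenario and backward in another. If it is present in the third, it stays in its box. This gives (5) approximately.

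To remove the remaining error, we reshape the target where the source or sink lands, out of its sight. Reshaping the target also changes the initial densities, so a fixed point argument is needed. See Appendix C. ∎

### B. Consequences for Controllers

**Theorem 5.** Take the densities of Theorem 4 and a controller with fixed point $\mu$. Let $\rho^i_t$ be solutions starting from $\rho^i$, and let $V(t)=\sum_iW_2^2(\rho^i_t,\mu)$.

1. For a static controller of range $r_0$, or a smooth dynamic controller started at rest, $V(t)\ge V(0)-o(t)$ as $t\downarrow0$.
2. For a smooth static controller, or a smooth dynamic controller started at rest, either $V(t)>V(0)$ for all small $t>0$, or all time derivatives of all three solutions vanish at $t=0$.

*Sketch of Proof.* By (5), the linear terms in (3) cancel to first order in $t$. For smooth controllers they cancel to all orders, and a strict form of (3) shows that any motion increases $V$. See Appendix D. ∎

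**Corollary 6.** For this target, no controller in part 1 of Theorem 5 solves Problem 1. If a smooth static controller makes $\mu$ globally attractive, then for some $i$ we have $W_2(\rho^i_t,\mu)>W_2(\rho^i,\mu)$ at arbitrarily small times.

### C. Nearly Uniform Targets

The target above has a large ratio of maximum to minimum. The regulation problem in [1] asks for one controller serving all targets, and for such controllers no contrast is needed. Normalize $\operatorname{vol}(\Omega)=1$.

**Theorem 7.** Let $n\ge1$. Suppose a smooth static controller has every target in $\mathcal P_+$ as a fixed point and makes the uniform target globally attractive. For all $\eta,\Lambda>0$ there are $\rho_0\ne\mu$ in $\mathcal P_+$, equal to $1$ near $\partial\Omega$ and uniformly within $\eta$ of $1$, such that

$$W_2(\rho_t,\mu)\ge e^{\Lambda t}W_2(\rho_0,\mu)\quad\text{for all small }t>0.$$

*Sketch of Proof.* A displacement of size $s$ can be created at a dissipation cost $O(s^2)$. It carries errors of width $s$ onto parts of the target that they cannot see. A bound on the growth rate then bounds $\nabla\cdot J$ independently of the derivatives of $\rho$, which forces it to vanish. See Appendix E. ∎

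For $\eta<1/3$, these densities satisfy the positivity assumption under which [1] proves (1). Theorem 7 also shows that the dependence on $L$ in Theorem 3 cannot be removed.

## V. Conclusion

On an interval, the overshoot constant in (1) can be removed for each smooth positive target by a controller of order one. In higher dimensions there are smooth positive targets for which higher order, short-range sensing, and dynamic feedback started at rest all fail to remove it. It remains open to characterize the targets for which Problem 1 is solvable, and to decide whether the infimum of achievable constants can exceed one.

## Appendix

Results from the main text are identified in parentheses. Auxiliary results are numbered by appendix.

### A. Facts from Optimal Transport

We use four standard results.

- **(F1)** Between densities of equal mass on $\Omega$, the optimal plan is unique and is induced by the gradient of a convex function $u$. Any plan carried by the graph of such a gradient is optimal between its own marginals [9, Thm. 2.12].
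- **(F2)** On a compact set, if the marginals converge weakly, every weak limit of optimal plans is optimal [10, Thm. 1.50].
- **(F3)** If both densities are smooth and positive on $\Omega$, then $\nabla u$ is a smooth diffeomorphism of its interior, and $\nabla^2u>0$ there [11], [12].
- **(F4)** Let $v$ be smooth and convex on $B(0,1/4)$, with $\det\nabla^2v=g\in[1/2,2]$ and $|v-|z|^2/2|\le10^{-3}$. Then each $C^m$ norm of $v$ on $B(0,1/8)$ is bounded in terms of $n$, $m$ and finitely many derivatives of $g$. This is the interior Monge–Ampère estimate [12], applied on the set $\{v<1/50\}$.

**Lemma A1.** Inequality (3) holds. Moreover, for $\theta\in C_c^\infty(\operatorname{int}\Omega)$ there is $K>0$ such that, for all $\tau\in\mathbb R$ and all $\sigma$,

$$\tfrac12W_2^2(\sigma,\mu)\ge\tfrac12W_2^2(\rho,\mu)-\int(\phi+\tau\theta)(\sigma-\rho)-K\tau^2. \tag{6}$$

*Proof.* Let $u=|x|^2/2+\phi$ and $D(x',x)=u(x')-u(x)-\nabla u(x)\cdot(x'-x)\ge0$. Then

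$$\tfrac12|x'-Tx|^2=\tfrac12|x-Tx|^2-\phi(x')+\phi(x)+D(x',x).$$

By (F3), $u$ is uniformly convex near $\operatorname{supp}\theta$. Since $\Omega$ is bounded, $D(x',x)\ge c|x'-x|^2$ whenever $x$ or $x'$ lies in $\operatorname{supp}\theta$. Hence $D(x',x)\ge-\tau(\theta(x')-\theta(x))-K\tau^2$ for all $x,x'$. Integrate with $(x',Tx)$ distributed as an optimal plan from $\sigma$ to $\mu$, so that $x$ has law $\rho$. This gives (6), and $\tau=0$ gives (3). ∎

### B. Analysis of the Interval Controller

**(Theorem 3.)** *Proof.* Let $T$ be the increasing map from $\rho_t$ to $\mu$, and define

$$d=T-x,\qquad E=\int_0^x(\rho_t-\mu)=\int_x^{T(x)}\mu,\qquad h=\int_x^{T(x)}(y-x)\mu(y)\,dy.$$

Both $d$ and $h$ vanish at the endpoints, and $h\ge ad^2/2$. Fubini's theorem gives $\int h=\frac12W_2^2(\rho_t,\mu)$. Also $\partial_th=d\,\partial_tE=-dJ$. Writing $u=\rho_t/\mu$, we obtain

$$\frac{d}{dt}\int h=-\int\Pi(u)\,d'+\int\beta(\rho_t-\mu)\,d.$$

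For the first term, put $\kappa=b/a$ and $w=\mu(T)/\mu\in[1/\kappa,\kappa]$. Then $d'=(u-w)/w$ and $|w-1|\le L|d|/a$. The quantity $-\Pi(u)d'$ is positive only when $u$ lies between $1$ and $w$, and there $\Pi'\le1+\kappa$. Therefore

$$-\Pi(u)d'\le\kappa(1+\kappa)|w-1|^2\le Ah.$$

For the second term, $h'=\rho_td-E$, so $(\rho_t-\mu)d=h'+(E-\mu d)$. Moreover $|E-\mu d|\le Ld^2/2\le Lh/a$. Thus

$$\int\beta(\rho_t-\mu)d\le-\int\Big(\beta'-\frac La\beta\Big)h\le-(A+2\lambda)\int h.$$

Adding the two bounds gives $\frac d{dt}\int h\le-2\lambda\int h$, which is (1) with $C=1$.

For the density bounds, consider zero-flux profiles $\mu\bar u$, which solve $\Pi(\bar u)'=-\beta\mu(\bar u-1)$. Since $\Pi^{-1}:\mathbb R\to(0,\infty)$ is Lipschitz, there is a positive solution on $[0,1]$ for each value $\bar u(1)=c>0$. It satisfies $\bar u\ge c$ if $c>1$, and $\bar u\le c$ if $c<1$. So $\rho_0$ lies between two such profiles.

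For either profile, $z=\Pi(u)-\Pi(\bar u)$ solves $\partial_t(gz)=\partial_x(z'+\beta gz)$ for a positive coefficient $g$, with $z'+\beta gz=0$ at the endpoints. The linear maximum principle preserves the sign of $z$, so $\rho_t$ stays between the profiles. ∎

### C. Construction of the Target

**(Theorem 4.)** The assertion is invariant under translation, dilation, and multiplication of all densities by a common constant. We therefore leave the mass unnormalized. We first choose a small $\delta=1/M\le1/4$, with $M$ an integer, and then a large dilation factor $R$. Constants in $O(\cdot)$ depend only on $n$.

*Step 1: A closed walk of flows.* A *step* is a vector $\pm\delta\mathbf 1_I\in\mathbb R^3$, with $I\subset\{1,2,3\}$, together with a length $\ell\in\{7,10\}$. Starting at $(6,-6,0)$, take the following $20M$ steps.

| Destination | Steps | $\ell$ |
|---|---|---|
| $(6,-6,-4)$ | $-\delta(1,1,1)$ and $\delta(1,1,0)$, alternately | 10 |
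| $(4,-6,-6)$ | $-\delta(1,0,1)$ | 7 |
| $(6,-4,-6)$ | $\delta(1,1,0)$ | 7 |
| $(6,0,-6)$ | $\delta(1,1,1)$ and $-\delta(1,0,1)$, alternately | 10 |

The map $\Theta(F^1,F^2,F^3)=(-F^2,-F^3,-F^1)$ sends the start of this path to its end, and $\Theta^3=-\mathrm{id}$. The path and its five successive images thus form a closed walk. Along it, all coordinates have modulus at most $6+\delta$, and each coordinate vanishes somewhere.

At every step, with starting point $F$, the set $I$ consists of:

- one *forward* index, with $F^i\ge(\ell+1)/2$;
- one *backward* index, with $F^i\le-(\ell+1)/2$;
- at most one *resting* index, with $|F^i|\le(\ell-1)/2$.

This is read off the table, and it is preserved by $\Theta$.

*Step 2: A discrete transport problem.* Take a planar regular hexagon of side $H=60M+3$, with sites $x_j$, $j\in\mathbb Z/6H\mathbb Z$, at unit spacing from a corner. Assign the six paths to the six sides, placing the steps at positions $3,6,\dots,60M$ on each side. Call these sites *active*, and write $I_j$ for their index sets. An active site and its two neighbors receive the length $\ell_j$ of that step. All other sites receive $\ell_j=10$.

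Let $F_j\in\mathbb R^3$ be the position of the walk on the edge $(j,j+1)$. Then $F_j-F_{j-1}$ is the step at $j$, or zero if $j$ is inactive, and $F_{j+3H}=-F_j$.

**Lemma C1.** For each $i$, there is a unique optimal plan $\pi^i$ from the masses $\ell_j+F^i_j-F^i_{j-1}$ at $x_j$ to the masses $\ell_j$ at $x_j$. It moves the signed amount $F^i_j$ from $x_j$ to $x_{j+1}$ and leaves the rest in place.

*Proof.* This plan is feasible, because each outflow is at most $6+\delta<7-\delta$.

Let $d$ be the distance between two sites along the hexagon. Their chord is at least $d/2$. For $d\le4$ the arc meets at most one corner, so the chord is at least $\sqrt3\,d/2$. Hence the squared chord is at least $d$, and strictly greater when $d\ge2$.

Route any competing plan along shortest arcs. Its net edge flow has the same increments as $F^i$, so it equals $F^i_j+c$ for a constant $c$. Its cost is therefore at least

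$$\sum_j|F^i_j+c|=\sum_j\max(|F^i_j|,|c|)\ge\sum_j|F^i_j|,$$

where we used $F_{j+3H}=-F_j$. Since some $F^i_j$ vanishes, equality requires $c=0$. It also requires moves between neighbors only, with no opposing moves on any edge. ∎

*Step 3: Smooth densities.* After a translation and dilation, the hexagon lies in the interior of $\Omega$. We work in $R\Omega$. Let $\mathbf t_j$ be the forward unit tangent at $x_j$, taking either one at a corner. Let $Q_j$ be a box of length $\ell_j$ along $\mathbf t_j$, whose cross-section is a unit cube. Its center is $c_j=Rx_j$, except that immediately after an active site $j$ we set

$$c_{j+1}=Rx_{j+1}-\Big(\sum_{i\in I_j}F^i_{j-1}\Big)\mathbf t_j.$$

For $j$ active and $i\in I_j$, write $f=F^i_{j-1}$, $\ell=\ell_j$ and $f_\pm=\max(\pm f,0)$. The following table defines a landing site $j'$, a slab $\Sigma\subset Q_j$ in the coordinate $z=(x-c_j)\cdot\mathbf t_j$, and a vector $h^i_j$.

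| Index | $j'$ | $\Sigma$ | $h^i_j$ |
|---|---|---|---|
| forward | $j+1$ | $z\ge\ell/2-f$ | $c_{j+1}-c_j+(f-\ell)\mathbf t_j$ |
| backward | $j-1$ | $z\le-\ell/2-f$ | $c_{j-1}-c_j+(f+\ell)\mathbf t_j$ |
| resting | $j$ | $f_--\ell/2\le z\le\ell/2-f_+$ | $f\,\mathbf t_j$ |

In each case $B(c_j,1/2)\subset\Sigma$ and $\Sigma+h^i_j\subset Q_{j'}$. Our choice of $c_{j+1}$ gives

$$\sum_{i\in I_j}h^i_j=0. \tag{7}$$

Choose a smooth $\mu^0$ with values in $[R^{-n-1},1]$. Let it equal $R^{-n-1}$ outside the boxes, and $1$ at all points of each box at distance at least $1/R$ from its boundary. Fix $0\le\psi\in C_c^\infty(B(0,1/32))$ with integral one. At an active site put $e_j=\pm\delta\psi(\cdot-c_j)$, with the sign of the step. We require $\delta\|\psi\|_\infty\le\min(\eta,1/2)$.

We will reshape the target on the closed balls $P_j=\bar B(c_j+h^i_j,1/4)\subset Q_{j+1}$, where $i$ is the forward index at $j$. Call a family $p=(p_j)$ *admissible* if each $p_j$ is smooth, is supported in $P_j$, has integral zero, and satisfies $|p_j|\le1/2$. Define

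$$\mu_p=\mu^0+\sum_jp_j,\qquad\rho^i_p=\mu_p+\sum_{j:\,i\in I_j}e_j,\qquad\nu^i_p=\mu_p-\sum_{j:\,i\text{ forward at }j}p_j.$$

These densities are smooth and positive. They have equal mass because the walk is closed. Let $T^i_p=\nabla u^i_p$ be the optimal map from $\rho^i_p$ to the auxiliary target $\nu^i_p$. The reason for using $\nu^i_p$ is that it equals $\mu^0$ on every landing box of scenario $i$.

**Lemma C2.** For fixed $\delta$ and all large $R$, uniformly over admissible $p$, active $j$ and $i\in I_j$,

$$\int_{B(c_j,1/2)}\min\big(1,|T^i_p(x)-x-h^i_j|^2\big)\,dx=O(\delta).$$

*Proof.* Let $\gamma$ be the plan induced by $T=T^i_p$. Let $R\to\infty$ with arbitrary admissible $p$, and shrink space by the factor $R$ while preserving mass. The marginals converge to those of Lemma C1, and the mass outside the boxes tends to zero. By (F2) and uniqueness, $\gamma(Q_k\times Q_l)\to\pi^i_{kl}$ for all $k,l$, uniformly in $p$. Take $R\ge1/\delta$ so large that all these errors total at most $\delta$.

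Let $A_-,A_0,A_+$ be the subsets of $Q_j$ sent to $Q_{j-1},Q_j,Q_{j+1}$. Since $\|\rho^i_p-1\|_{L^1(Q_j)}=O(\delta)$, their volumes are $f_-$, $\ell-|f|$ and $f_+$, up to $O(\delta)$. In particular, they cover $Q_j$ up to volume $O(\delta)$.

Suppose $x'$ is sent to a later one of these boxes than $x$. Then $Tx'-Tx$ equals $R\mathbf t_j+O(1)$ or $2R\mathbf t_j+O(1)$. Monotonicity of $T$ gives $z(x')\ge z(x)-O(1/R)$. Thus $A_-,A_0,A_+$ are stacked in this order along the axis. Up to volume $O(\delta)$, they are the consecutive slabs of lengths $f_-$, $\ell-|f|$ and $f_+$. The part of $Q_j$ sent to $Q_{j'}$ therefore differs from $\Sigma$ by volume $O(\delta)$.

Apply the same argument to $T^{-1}$ on $Q_{j'}$, where $\nu^i_p=\mu^0$. The part of $Q_{j'}$ received from $Q_j$ differs from $\Sigma+h^i_j$ by volume $O(\delta)$.

Now restrict $\gamma$ to $Q_j\times Q_{j'}$ and translate its second variable by $-h^i_j$. The resulting plan is optimal by (F1). Its marginals differ by $O(\delta)$ in $L^1$ and lie in a set of diameter $O(1)$, so its cost is $O(\delta)$. Its first marginal is within $O(\delta)$ of $\mathbf 1_\Sigma$ in $L^1$, and the claim follows. ∎

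Define $\omega^i_j=u^i_p-|x|^2/2-h^i_j\cdot x-\text{const}$, with the constant chosen so that $\omega^i_j(c_j)=0$.

**Lemma C3.** Given $\epsilon>0$, take $\delta$ small and then $R$ large. For all admissible $p$, active $j$ and $i\in I_j$, on $B(c_j,1/8)$ we have

$$\|\omega^i_j\|_{C^2}\le\epsilon,\qquad\|\omega^i_j\|_{C^m}\le C_m\quad\text{for all }m,$$

where $C_m$ depends only on $n$ and $m$.

*Proof.* Write $w=\nabla\omega^i_j$. Suppose $|w(x)|\ge\kappa$ at some $x\in B(c_j,1/4)$, where $0<\kappa\le1/4$. Monotonicity gives $(w(x')-w(x))\cdot(x'-x)\ge-|x'-x|^2$. This forces $|w|\ge\kappa/4$ on the ball of radius $\kappa/16$ about $x+\kappa w(x)/(4|w(x)|)$. Lemma C2 then yields $\kappa^{n+2}=O(\delta)$.

Hence $\omega^i_j\to0$ in $C^1(B(c_j,1/4))$ as $\delta\to0$, uniformly. In particular, $T^i_p$ maps this ball into $B(c_j+h^i_j,1/3)$, where $\nu^i_p=1$. By (F3), $\det(I+\nabla^2\omega^i_j)=1+e_j$ holds classically on $B(c_j,1/4)$. Now (F4) gives the $C^m$ bounds, and interpolation gives the $C^2$ bound. ∎

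*Step 4: Exact cancellation.* Fix $\zeta\in C_c^\infty(B(0,1/8))$ equal to $1$ on $B(0,1/16)$. Put $\omega_j=\sum_{i\in I_j}\omega^i_j$ and

$$\tilde u^i_p=u^i_p-\sum_{j:\,i\text{ forward at }j}\zeta(\cdot-c_j)\,\omega_j.$$

On each modified ball, $\nabla^2\tilde u^i_p=I+O(\epsilon)$. So $\tilde u^i_p$ is convex when $\epsilon$ is small. By (7),

$$\sum_{i\in I_j}(\nabla\tilde u^i_p-\mathrm{id})=0\quad\text{on }B(c_j,1/16). \tag{8}$$

Let $i$ be forward at $j$. The maps $\nabla u^i_p$ and $\nabla\tilde u^i_p$ embed $\bar B(c_j,1/8)$ and agree near its boundary. They therefore have the same image, and this image lies in $P_j$. It follows that

$$(\nabla\tilde u^i_p)_\#\rho^i_p=\nu^i_p+\sum_{j:\,i\text{ forward at }j}\hat p_j, \tag{9}$$

where $\hat p_j$ vanishes off that image and is given on it by

$$\hat p_j=\frac{1+e_j}{\det\nabla^2\tilde u^i_p}\circ(\nabla\tilde u^i_p)^{-1}-1.$$

This function vanishes near the boundary of the image, so it is smooth. It has integral zero by conservation of mass, and it is $O(\epsilon+\delta)$. Thus $\hat p$ is admissible for small $\epsilon$ and $\delta$, which we now fix together with $R$. Lemma C3 gives bounds $\|\hat p_j\|_{C^m}\le M_m$ independent of $p$.

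The admissible families obeying all these bounds form a nonempty compact convex set in the uniform norm, and $p\mapsto\hat p$ maps this set into itself. The map is continuous. Indeed, if $p$ converges uniformly, the optimal plans converge by (F1) and (F2). The bounds of Lemma C3 then force each $\omega^i_j$ to converge in every $C^m$ norm.

Schauder's fixed point theorem gives a family with $\hat p=p$. For this family, the right side of (9) equals $\mu_p$ for each $i$. By (F1), $\nabla\tilde u^i_p$ is the optimal map from $\rho^i_p$ to $\mu_p$. Hence (8) is (5) with $r_0=1/32$. Every index belongs to some $I_j$, so $\rho^i_p\ne\mu_p$. This proves Theorem 4. ∎

### D. From Cancellation to Overshoot

**(Theorem 5.)** *Proof.* Consider a static controller of range $r_0$. On $B(c_j,2r_0)$, the field $J[\rho^i]-J[\mu]$ is the same for all $i\in I_j$, and it vanishes for $i\notin I_j$. Outside these balls it vanishes for all $i$. Since $\mu$ is a fixed point, $\int J[\mu]\cdot\nabla\phi^i=0$. Therefore (5) gives

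$$\sum_i\int J[\rho^i]\cdot\nabla\phi^i=0. \tag{10}$$

Put $\Gamma(t)=\sum_i\int\phi^i(\rho^i_t-\rho^i)$. By (2) and (10), $\Gamma(t)=o(t)$. Inequality (3) now proves part 1 in the static case.

Next consider a smooth controller, either static or dynamic and started at rest. Differentiating the closed-loop equations shows that $\partial_t^qJ_t(x)|_{t=0}$ is a function of $x$ and a finite jet of $\rho_0$ at $x$. For $\rho_0=\mu$ and $q\ge1$, this function vanishes. The argument for (10) thus applies to every time derivative of the flux. Hence $\Gamma(t)=O(t^q)$ for all $q$, which completes part 1.

Finally, suppose that for some $i$ and $q\ge1$ we have $\rho^i_t-\rho^i=t^qg+O(t^{q+1})$ with $g\not\equiv0$. Choose $\theta\in C_c^\infty(\operatorname{int}\Omega)$ with $\int\theta g=-1$. Apply (6) to this $i$ with $\tau=t^q/(2K)$, and (3) to the other two indices. This gives

$$\tfrac12\big(V(t)-V(0)\big)\ge\frac{t^{2q}}{4K}-O(t^{2q+1}),$$

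which proves part 2. ∎

**(Corollary 6.)** *Proof.* Estimate (1) with $C=1$ would give $V(t)\le e^{-2\lambda t}V(0)$ with $V(0)>0$, contradicting part 1. For a static controller, the second alternative in part 2 makes each $\rho^i$ a fixed point, which global attractivity excludes. ∎

### E. Analysis Near the Uniform Density

**(Theorem 7.)** *Proof.* Write $J[\rho,\mu]$ for the flux and put $\tilde J=J[\rho,\mu]-J[\mu,\mu]$. This field vanishes on open sets where $\rho=\mu$, and it has the same integral as $J$ against gradients. If the theorem fails for some $\eta$ and $\Lambda$, then (2) and (3) give

$$\int\tilde J\cdot\nabla\phi\ge-\Lambda W_2^2(\rho,\mu) \tag{11}$$

for every pair of the stated kind. Write $-\nabla\cdot J[\rho,1]=\mathcal N(x,\mathcal J_{m+1}\rho)$. We show that $\mathcal N$ vanishes whenever the value of $\rho$ is close to $1$.

*Step 1: Test pairs.* Fix a closed cube $Q\subset\operatorname{int}\Omega$ and a function $\Phi\in C_c^\infty(\operatorname{int}\Omega)$ equal to $x_1$ near $Q$. Tile $Q$ by cells of side $s$, grouped into rows of seven along the first axis. Identify the cells of a row by translation.

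In each central cell, choose compactly supported smooth functions $\alpha,\theta$ whose Hessians have norm at most a small $\epsilon=\epsilon(n,\eta)$. The maps $S_\alpha=\mathrm{id}+\nabla\alpha$ and $S_\theta=\mathrm{id}+\nabla\theta$ are diffeomorphisms of the cell. By the Legendre transform, their inverses have the same form. Put $\bar\rho=\det\nabla S_\alpha$ and $\hat\rho=(S_\theta)_\#\bar\rho$.

Fix a sign $\sigma=\pm1$, and number the cells from the center in the direction $\sigma\mathbf e_1$. Define the densities and an internal map as follows.

| Cell | $\rho$ | $\mu$ | Internal map |
|---|---|---|---|
| 0 | $\bar\rho$ | $1$ | $S_\theta$ |
| 1 | $\hat\rho$ | $\hat\rho$ | $S_\theta^{-1}$ |
| 2 | $\bar\rho$ | $\bar\rho$ | $S_\alpha$ |

On these cells, let $T$ be the internal map followed by translation through $\sigma s\mathbf e_1$. Everywhere else, put $T=\mathrm{id}+\sigma s\nabla\Phi$, $\mu=1$ and $\rho=\det\nabla T$. For small $s$, the map $T$ is the gradient of a convex function and sends $\rho$ to $\mu$. Both densities are smooth and within $\eta$ of $1$.

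We have $|T-\mathrm{id}|\le Cs$, so $W_2^2\le Cs^2$. Outside $Q$ we have $|\tilde J|\le Cs$, and inside $Q$ only the central cells contribute to (11). Here $C$ is independent of $s$, $\alpha$ and $\theta$. Average (11) over $\sigma$ to cancel the translation terms, integrate by parts, and choose the sign of $\theta$ separately in each row. We obtain

$$\sum_{\text{rows}}\Big|\int\mathcal N(x,\mathcal J_{m+1}\bar\rho)\,\theta\Big|\le Cs^2. \tag{12}$$

*Step 2: A bound over all jets.* Let $\mathbf p$ be any $(m+1)$-jet whose value $c$ satisfies $|c-1|<\eta'$, where $\eta'=\eta'(n,\eta)$ is small. There is a polynomial

$$P(z)=\tfrac12(c^{1/n}-1)|z|^2+O(|z|^3)$$

such that $\det(I+\nabla^2P)$ has jet $\mathbf p$ at $0$. Its homogeneous terms are found successively, because the Laplacian maps homogeneous polynomials of degree $d$ onto those of degree $d-2$.

In the central cell with center $y$, take

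$$\alpha=\zeta\Big(\frac{x-y}s\Big)P(x-y),\qquad\theta=s^2\vartheta\Big(\frac{x-y}s\Big).$$

Here $\zeta$ is a fixed cutoff, and $\vartheta\ge0$ is a fixed small nonzero bump supported in the interior of $\{\zeta=1\}$. The Hessian bounds hold for small $s$. Dividing (12) by $s^2$ and letting $s\to0$ gives

$$\int_Q|\mathcal N(x,\mathbf p)|\,dx\le C', \tag{13}$$

with $C'$ independent of $\mathbf p$.

*Step 3: A bounded divergence vanishes.* Since $\mathcal N$ is a divergence, $\int\mathcal N[\rho+tw]$ is independent of $t$ for $w\in C_c^\infty(\operatorname{int}Q)$. Suppose $\mathcal N$ has order $r\ge1$ on $Q\times\{|c-1|<\eta'\}$. Differentiate twice in $t$, take $w=\kappa^{-r}w_0(x)\cos(\kappa\xi\cdot x)$, and let $\kappa\to\infty$. As $w_0$ and $\rho$ are arbitrary,

$$\sum_{|\gamma|=|\gamma'|=r}\frac{\partial^2\mathcal N}{\partial\rho_\gamma\,\partial\rho_{\gamma'}}\,\xi^{\gamma+\gamma'}=0.$$

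So $\mathcal N$ is affine along each direction $(\xi^\gamma)_{|\gamma|=r}$ in the highest derivatives. By (13), it is constant along these directions. They span the space of order-$r$ derivatives, which contradicts the choice of $r$.

Thus $\mathcal N$ depends only on $x$ and the value of $\rho$. Differentiating once in $t$ gives $\partial_\rho\mathcal N=0$, so $\mathcal N=\mathcal N(x,1)=0$. Since $Q$ was arbitrary, every $\rho\in\mathcal P_+$ within $\eta'$ of $1$, and equal to $1$ near $\partial\Omega$, is a fixed point for the uniform target. This contradicts attractivity. ∎
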